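# One Analog Neuron with Feedback Weight √2 Accepts a Language That Is P-Complete Under Nonuniform Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**—Šíma proved that binary-state neural networks with one extra analog unit and rational weights accept only context-sensitive languages. We ask how far this upper bound can be lowered. For algebraic weights it is easily lowered to polynomial time, and we show that polynomial time is tight. There is a network whose analog unit has feedback weight √2, whose other weights are rational, and whose language is P-complete under nonuniform projections. More generally, suppose that the feedback weight is a Pisot number β. Weights from ℚ(β) then give only regular languages, whereas every larger real number field gives a language that is P-complete in this sense. For purely rational weights and every non-integer feedback weight of absolute value greater than 1, we construct a language that is complete under projections for polynomial-size branching programs. All our lower bounds use feedback weights of absolute value greater than 1.

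## I. INTRODUCTION

What a recurrent network of saturated-linear neurons can compute is governed by the numbers allowed as its weights. Integers give finite automata [2], and rationals give Turing machines [3]. With arbitrary reals, polynomial time gives the class P/poly, because the digits of a weight can list a family of circuits [4]. The last two constructions use several analog neurons as stacks.

Šíma [1], [5] studied binary-state networks with a single extra analog unit (NN1A), which read their input in real time. For rational weights he represented their languages by means of cut languages [6]. He deduced that they are context-sensitive and exhibited one that is not context-free. He closed by asking what happens when the feedback weight $w_{ss}$ of the analog unit is real or satisfies $|w_{ss}|>1$. Later he showed that the languages are regular if $1/w_{ss}$ is a Pisot number $\beta$ and all weights lie in $\mathbb Q(\beta)$ [7]. He also compared one analog unit with two and three [8], [9].

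These results leave the computational complexity of the languages largely undetermined. Membership in a rational cut language amounts to adding $n$ numbers of $O(n)$ bits. Hence the non-context-free example of [1] has circuits of logarithmic depth, that is, it lies in $\mathrm{NC}^1$. To our knowledge, the best published hardness result for NN1A with rational or algebraic weights is the $\mathrm{NC}^1$-hardness that regular languages already have [10]. Recent hardness results for narrow networks [12] concern verification, where the network is part of the instance. Could the context-sensitive bound be lowered all the way to $\mathrm{NC}^1$?

We show that it cannot, unless complexity classes collapse. Hardness is meant under the projections of Skyum and Valiant [11], in which each letter of the produced word depends on at most one bit of the instance.

| Feedback weight | Other weights | Hardest languages obtained |
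|---|---|---|
| integer | rational | only regular ones occur |
| rational non-integer, $\lvert w_{ss}\rvert>1$ | rational | LOGSPACE/poly-complete |
| Pisot number $\beta$ | in $\mathbb Q(\beta)$ | only regular ones occur |
| Pisot number $\beta$ | in $\mathbb Q+\mathbb Q\theta$, for algebraic $\theta\notin\mathbb Q(\beta)$ | in P and P/poly-hard |
| positive non-Pisot root of a Pisot number, e.g. $\sqrt2$ | rational | in P and P/poly-hard |

The two regular cases are simple observations, and the other three rows are the contribution of this paper. The second row concerns exactly the model of [1], and its projections are computable in polynomial time. In the last two rows the projections are nonuniform.

The difficulty is that the digits of an algebraic weight cannot be chosen, and very little is known about them. Our proofs use only a Liouville-type inequality. From it we derive input blocks that make the analog unit return a stored bit after a long delay. In the algebraic case, polynomially many bits can be in transit without disturbing one another.

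Section II fixes the model and gives the upper bounds. Section III reduces circuits and branching programs to computations with a queue. Section IV implements a restricted queue with rational weights. Section V contains the main technical lemma, from which Section VI obtains an unrestricted queue with algebraic weights. Section VII lists open questions.

## II. NEURAL ACCEPTORS WITH ONE ANALOG UNIT

We use the model of [1], except that real weights are admitted. Biases count as weights.

An NN1A has units $1,\dots,s$. The first $s-1$ are threshold gates with states in $\{0,1\}$. Unit $s$ has a state in $[0,1]$, initially 0, and applies $\sigma(x)=\min(1,\max(0,x))$ to its weighted input. Each input letter is clamped for one macroscopic step. Such a step follows a fixed schedule of updates, in which unit $s$ is updated exactly once. A binary output unit then tells whether the word read so far belongs to the language $L(N)$ of the network $N$.

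Our networks will be described as *finite automata with a register* (FAR). A FAR has a finite control and a register $z\in[0,1]$, initially 0. The interval $[0,1]$ is split into finitely many intervals with rational endpoints. The current state, the input letter, and the interval containing $z$ determine the next state and a real *shift* $\Delta$. The register then becomes $\sigma(az+\Delta)$, where $a$ is a fixed *multiplier*. Acceptance is by final state.

The following simulation is due to Šíma [5]. We repeat it to keep track of the weights.

**Lemma 1:** The language of a FAR with multiplier $a$ is accepted by an NN1A with $w_{ss}=a$ in which every other weight is an integer or a shift of the FAR.

*Proof:* A macroscopic step updates three layers. The first tests $z\ge c$ and $z\le c$ for each endpoint $c$. The second has one conjunction for each triple of a state, a letter, and an interval. The third contains one disjunction for each next state, a disjunction for the output, and the analog unit. The edge from a conjunction to the analog unit carries the corresponding shift. ∎

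A *Pisot number* is a real algebraic integer $\beta>1$ whose other conjugates have modulus less than 1. Integers greater than 1 are included. Part (b) of the next theorem uses the classical argument for periodicity of expansions in a Pisot base [13].

**Theorem 1:** Let $N$ be an NN1A with algebraic weights.

(a) $L(N)$ is decidable in polynomial time and linear space. In particular, it is context-sensitive.

(b) $L(N)$ is regular if $w_{ss}$ is an integer and all weights are rational, or if $w_{ss}$ is a Pisot number $\beta$ and all weights lie in $\mathbb Q(\beta)$.

*Proof:* (a) Fix a basis over $\mathbb Q$ of a number field containing the weights. After $t$ steps, every state and weighted input has rational coordinates of $O(t)$ bits. By taking norms, a nonzero number of this kind has absolute value at least $2^{-O(t)}$. Its sign can therefore be found with $O(t)$ bits of precision. Exact simulation meets both bounds.

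(b) In the first case the analog states have a common denominator, so there are finitely many of them. In the second case they lie in $k^{-1}\mathbb Z[\beta]$ for a fixed integer $k$. Under an embedding that sends $\beta$ to $\beta'\ne\beta$, consecutive states satisfy
$$|z'_{t+1}|\le\max\bigl(1,\ |\beta'|\,|z'_t|+O(1)\bigr).$$
Thus all their conjugates are bounded, which again leaves finitely many values. ∎

## III. PROJECTIONS AND QUEUE PROGRAMS

This section introduces our reductions and an intermediate model that both lower bounds will use.

A function $f:\{0,1\}^n\to\{0,1\}$ is a *projection of length $\ell$* of a language $L\subseteq\Sigma^*$ if there are maps $\pi_1,\dots,\pi_\ell:\{0,1\}^n\to\Sigma$, each depending on at most one variable, such that
$$f(x)=1\iff\pi_1(x)\cdots\pi_\ell(x)\in L.$$
We call $L$ *P/poly-hard* if every function with a circuit of size $m$ is a projection of $L$ of length $m^{O(1)}$. We define *LOGSPACE/poly-hard* in the same way, with branching programs in place of circuits. A hard language that belongs to the class is *complete*. A P/poly-hard language in P is thus P-complete under nonuniform projections.

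Let $C=\{0,1\}^3$. An *instruction* is a map $g:C\times\{0,1\}\to C$. A *queue program* of length $r$ and delay $D$ is a sequence of instructions $g_0,\dots,g_{r-1}$. Its run is given by
$$c_0=(0,0,0),\qquad c_{i+1}=g_i(c_i,b_{i-D}),\tag{1}$$
where $b_i$ is the first bit of $c_i$, and $b_i=0$ for $i<0$. Its result is $b_r$. The run is *sparse* if $b_i=b_j=1$ with $i<j$ implies $j-i>D$.

**Lemma 2:** Let $f$ be computed by a circuit with $m$ gates, each a variable or a NAND of two earlier gates, or by a branching program with $m$ nodes. For every $D\ge m$ there is a queue program of delay $D$ and length $(m-1)(D+1)+m$ with result $f(x)$, in which each instruction depends on at most one variable of $x$. For a branching program the run is sparse for every $x$.

*Proof:* For $1\le j\le D+1$, call $b_{(k-1)(D+1)+j}$ *cell $j$ of round $k$*. By (1), the instruction that writes this cell reads cell $j$ of round $k-1$. The result is cell $m$ of round $m$. Unless we say otherwise, an instruction copies the cell and keeps the two spare bits of $c_i$.

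For a circuit, number the gates topologically with the output last. Round $k$ writes the value of gate $k$ into cell $k$. If this gate is a NAND, its operands pass by earlier in the round and are saved in the spare bits.

For a branching program, number the nodes topologically, with start node 1 and accepting sink $m$. Round 1 writes 1 into cell 1. If node $k$ is not a sink, round $k+1$ saves cell $k$ in a spare bit and clears that cell. It then ORs the saved bit into the cell of the successor selected by the variable of node $k$.

Each round contains exactly one 1. This token follows the computation path and is at a sink in round $m$. Its cell number never decreases, so the run is sparse. ∎

## IV. RATIONAL WEIGHTS AND BRANCHING PROGRAMS

In this section we implement sparse runs with rational weights. The register will generate a fixed digit sequence, and writing a 1 will restart it. A suitable pattern of digits then reveals that the last restart took place exactly $D$ blocks earlier.

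Let $a=p/q$, where $p,q$ are coprime and $|p|>q\ge2$. In analogy with Rényi's expansion of 1 [14], put
$$\zeta_0=1,\qquad u_t=\lfloor a\zeta_t\rfloor,\qquad\zeta_{t+1}=a\zeta_t-u_t.$$
By induction, the reduced denominator of $\zeta_t$ is $q^t$ (compare [1, Example 2]). Hence $|\zeta_{t'}-\zeta_t|\ge q^{-t'}$ for $t<t'$. This difference is multiplied by $|a|$ in each step in which the digits agree, and it never exceeds 1. With $\kappa=\lceil\log q/\log|a|\rceil$ we obtain, for $t<t'$,
$$u_{t+i}=u_{t'+i}\ \text{ for all }0\le i<\ell\quad\Longrightarrow\quad\ell\le\kappa t'.\tag{2}$$

The next lemma combines (2) with an overlap argument in the style of Fine and Wilf [15].

**Lemma 3:** For all integers $T\ge P\ge1$ there is $\tau\in[T,(2\kappa+1)T]$ such that any two occurrences of $v=u_\tau\cdots u_{\tau+2P}$ in $u_0u_1\cdots$ start more than $P$ positions apart, and $v$ is not constant.

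*Proof:* It suffices to find such a word $v$ with no period $\le P$. Suppose that each of these words has a period $\le P$, and let $k$ be such a period for $\tau=T$.

We show by induction on $\tau$ that $u_T\cdots u_{\tau+2P}$ has period $k$. Let $\tau>T$, put $n=\tau+2P$, and let $k'\le P$ be a period of $u_\tau\cdots u_n$. Since $n-k-k'\ge\tau$, we have
$$u_n=u_{n-k'}=u_{n-k'-k}=u_{n-k},$$
which is the induction step.

Thus the digit sequences starting at $T$ and $T+k$ agree in more than $2\kappa T\ge\kappa(T+k)$ initial positions. This contradicts (2). ∎

**Theorem 2:** For every rational non-integer $a$ with $|a|>1$, there is an NN1A with rational weights and $w_{ss}=a$ whose language is LOGSPACE/poly-complete under projections. For a branching program with $m$ nodes, the projection has length $O(m^6)$ and is computable in polynomial time.

*Proof:* We define a FAR with multiplier $a$ and rational shifts, and apply Lemma 1. Its state consists of $c\in C$, initially $(0,0,0)$, and a flag, initially 1. It accepts when the first bit of $c$ is 1. There are three kinds of letters:

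- A blank $*$ leaves the state unchanged.
- A digit $e$, taken from the finitely many values of $\lfloor az\rfloor$, clears the flag if $\lfloor az\rfloor\ne e$.
- An instruction $g$ replaces $c$ by $g(c,\text{flag})$ and then sets the flag to 1.

Every letter replaces $z$ by $az-\lfloor az\rfloor$, with one exception. If an instruction produces a value of $c$ with first bit 1, the shift is $1+|a|$. This saturates the register at $\zeta_0=1$.

After at most $n$ letters the register lies in $\{0,\zeta_0,\dots,\zeta_n\}$. The language therefore has branching programs of size $O(n^2)$.

For hardness, take the queue program of Lemma 2 with $D=m$ and length $r=m^2+m-1\ge D$. Apply Lemma 3 with $P=2r^2$ and $T=6PD$ to get $\tau$ and $v$. Consider the $2r+1$ candidates
$$K=\lfloor\tau/D\rfloor-j,\qquad 0\le j\le2r.$$
For a fixed $k$ with $0<|k|\le r$, the corresponding numbers $\tau+kK$ are distinct and differ by at most $P$. At most one of them starts an occurrence of $v$. There are only $2r$ values of $k$, so some candidate $K$ satisfies
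$$v\text{ occurs at position }\tau+kK\iff k=0\qquad(|k|\le r).\tag{3}$$

Put $\varphi=\tau-DK$. Then $0\le\varphi<D(2r+1)\le\frac32P$ and $K\ge5P$. We can therefore encode $g_i$ by the block
$$*^{\varphi}\ v\ *^{K-\varphi-2P-2}\ g_i$$
of length $K$. We prove by induction that the automaton enters block $i$ with $c=c_i$. It suffices to show that the flag equals $b_{i-D}$ when $g_i$ is read.

If $b_0=\dots=b_i=0$, the register is still 0 and produces only zero digits. As $v$ is not constant, the flag is cleared, as required.

Otherwise let $j\le i$ be the last index with $b_j=1$. The register enters block $i$ with value $\zeta_{(i-j)K}$. The flag survives exactly when $v$ occurs at position
$$(i-j)K+\varphi=\tau+(i-j-D)K.$$
By (3), this means $j=i-D$. Since the run is sparse, that is equivalent to $b_{i-D}=1$.

The whole word is thus accepted exactly when $b_r=1$. Its length is $rK=O(r^3)=O(m^6)$, and only its instruction letters depend on $x$. The numbers $\tau$ and $K$ are found by inspecting polynomially many digits $u_t$. ∎

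The network can itself supply these digits, which gives a uniform consequence.

**Corollary 1:** If the language constructed in Theorem 2 lies in uniform $\mathrm{NC}^1$, then LOGSPACE equals uniform $\mathrm{NC}^1$.

*Proof:* Consider reachability from node 1 to node $m$ in topologically numbered graphs of outdegree at most one. This problem is LOGSPACE-complete under first-order reductions [16]. Such a graph is a branching program that ignores its variables.

Let $g'$ be the constant instruction $(1,0,0)$, and let $g''$ copy the flag into the first bit. Then $u_t=e$ exactly when $g'*^te\,g''$ is accepted. Given these digits, the least suitable $\tau$ and $K$ and all letters of the projection are first-order definable with addition and multiplication. Uniform $\mathrm{NC}^1$ is closed under such definitions and under composition. ∎

## V. DELAY LINES IN A PISOT BASE

In Section IV each new 1 erases the previous one. Circuits require many bits to be stored at once. In this section we construct signals that can be superposed modulo 1 and later read separately.

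Fix a Pisot number $\beta$ of degree $h$, with other conjugates $\beta_2,\dots,\beta_h$. For $\nu\in\mathbb Z[\beta]$, let $\nu^{(2)},\dots,\nu^{(h)}$ be the corresponding conjugates. The *height* of $\nu$ is the largest absolute value of its coordinates in the basis $1,\beta,\dots,\beta^{h-1}$. It is $O(\max(|\nu|,|\nu^{(2)}|,\dots,|\nu^{(h)}|))$. We write $\|x\|$ for the distance from $x$ to the nearest integer.

Fix also a real number $\theta$ for which there is $\mu>0$ such that, for all $H\ge2$,
$$|\theta\nu-\lambda|\ge H^{-\mu}\quad\text{whenever }\nu,\lambda\in\mathbb Z[\beta]\text{ have height}\le H\text{ and }\nu\ne0.\tag{4}$$
Every real algebraic $\theta\notin\mathbb Q(\beta)$ satisfies (4). Indeed, a fixed integer multiple of $\theta\nu-\lambda$ is a nonzero algebraic integer of $\mathbb Q(\beta,\theta)$. Its conjugates are $O(H)$, and its norm has absolute value at least 1.

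All constants below depend only on $\beta$ and $\theta$.

**Lemma 4:** There are integers $C_0,M\ge1$ such that the following hold for every integer $K\ge h$.

(a) At least $\beta^K$ elements $\nu\in\mathbb Z[\beta]$ satisfy $0\le\nu\le\beta^K$ and $|\nu^{(j)}|\le C_0$ for all $j\ge2$.

(b) If $\nu\in\mathbb Z[\beta]$ satisfies $|\nu|\le\beta^K$ and $|\nu^{(j)}|\le1$ for all $j\ge2$, then $\nu=\sum_{k=0}^{K-1}d_k\beta^k$ with integers $|d_k|\le M$.

*Proof:* For real $x\in[0,\beta^K]$, the greedy algorithm gives $[x]=\sum_{k<K}d_k\beta^k$ with integers $0\le d_k\le\beta$ and $0\le x-[x]<1$. Since $|\beta_j|<1$, the numbers $[x]^{(j)}$ are bounded by a constant $C_0$. Distinct integers $x$ give distinct values $[x]$, which proves (a).

For (b) we may assume $\nu\ge0$. The element $\nu-[\nu]$ and all its conjugates are bounded, so its height is bounded. Add its coordinates to the $h$ lowest digits of $[\nu]$. ∎

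We now come to the main lemma. Think of the sequence $\theta\nu_k\beta^t \bmod 1$ as the $k$th signal, and divide time into blocks of length $K$. Each signal gets its own position $\varphi_k$ within a block. It is almost zero at the positions of all other signals, and almost $1/2$ at its own position after a common delay.

**Lemma 5:** There is an integer $\kappa\ge3$ with the following property. For all integers $m\ge1$ and $r\ge\kappa m$, and $\varepsilon=1/(8r)$, there exist

- an integer $K$ with $h\le K=O(r^9\log r)$ and an integer $D\in[m,\kappa m)$,
- integers $\varphi_0,\dots,\varphi_{r-1}\in[0,K)$ and elements $\nu_0,\dots,\nu_{r-1}\in\mathbb Z[\beta]$,

such that for every $k$,
$$|\nu_k|\le\beta^K,\qquad|\nu_k^{(j)}|\le1\quad(j\ge2),\tag{5}$$
$$\|\theta\nu_k\beta^{iK+\varphi_l}\|\le\varepsilon\qquad(0\le i<r,\ l\ne k),\tag{6}$$
$$\|\theta\nu_k\beta^{DK+\varphi_k}-\tfrac12\|\le\varepsilon.\tag{7}$$

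*Proof:* We use a standard device of the geometry of numbers, the span of the short vectors of a lattice. We show that many late signal values vary independently on this span, and then select the signals by linear algebra.

Let $A$ be the integer companion matrix of $\beta$, so that $A\mathbf e=\beta\mathbf e$ for $\mathbf e=(1,\beta,\dots,\beta^{h-1})^{\mathsf T}$. Vectors carry the maximum norm. Let $B\ge2$ bound the operator norm of $A$. The constant $\kappa$ will be fixed in Step 3.

*Step 1: The lattice.* Let $J$ be the least integer with
$$\frac{(J-1)\log\beta}{4\log B}>2h+r^4.\tag{8}$$
Put $\ell=2h-1+rJh$ and $\eta=\varepsilon/\ell$. Let $E\ge h$ be the least integer with $\beta^E\ge(3C_0/\eta)^\ell$, and put $K=JE$. Then $J=O(r^4)$ and $E=O(r^5\log r)$, which gives the bound on $K$.

The *phases* are the numbers $jE+k$ with $0\le j<J$ and $0\le k<h$. The *sample times* are the numbers $t=iK+\varphi$, where $0\le i<r$ and $\varphi$ is a phase. A sample time is *late* if $m\le i<\kappa m$.

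Let $\Lambda\subseteq\mathbb R^\ell$ be the additive group of all vectors
$$\Bigl(\nu\beta^{-K},\ \bigl(\operatorname{Re}\nu^{(j)},\operatorname{Im}\nu^{(j)}\bigr)_{j=2}^h,\ (\xi_t)_t\Bigr),\qquad\xi_t=\theta\nu\beta^t-n_t.$$
Here $\nu\in\mathbb Z[\beta]$, $t$ runs over the sample times, and the $n_t$ are arbitrary integers. Let $V$ be the real span of the vectors of $\Lambda$ of norm at most $\eta$. Choosing a basis among these vectors and rounding coefficients shows that
$$\text{every point of }V\text{ is within }\ell\eta=\varepsilon\text{ of a point of }\Lambda.\tag{9}$$

*Step 2: Many short vectors.* For each $\nu$ of Lemma 4(a), choose the $n_t$ so that $\xi_t\in[0,1)$. The resulting vectors lie in $[-C_0,C_0]^\ell$, which is covered by at most $(3C_0/\eta)^\ell\le\beta^E$ cubes of side $\eta$. One cube contains a set $G$ of these vectors with
$$|G|\ge\beta^{(J-1)E}.\tag{10}$$
The difference of two distinct members of $G$ lies in $\Lambda$, has $\nu\ne0$, and has norm at most $\eta$. In particular, it lies in $V$.

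*Step 3: Separation at late times.* Put $\delta=B^{-E}/2$. We claim that every such difference has $|\xi_t|\ge\delta$ at some late time $t$.

Suppose not. Put $T=mK$. For $t=T,T+E,\dots,\kappa T-E$, let $\mathbf x_t=(\xi_t,\dots,\xi_{t+h-1})^{\mathsf T}$. This vector is congruent to $\theta\nu\beta^t\mathbf e$ modulo $\mathbb Z^h$. Hence $A^E\mathbf x_t-\mathbf x_{t+E}$ is an integer vector whenever both terms are defined. Its norm is less than $B^E\delta+\delta<1$, so $\mathbf x_{t+E}=A^E\mathbf x_t$.

Fix a left eigenvector $\mathbf w$ of $A$ for $\beta$ with entries in $\mathbb Z[\beta]$. As $\beta$ is a simple eigenvalue, $\omega=\mathbf w\mathbf e\ne0$. We have $\mathbf w\mathbf x_{t+E}=\beta^E\,\mathbf w\mathbf x_t$, and the last vector $\mathbf x_{\kappa T-E}$ has norm less than 1. Since $E\le T$, this yields
$$|\mathbf w\mathbf x_T|\le C_1\beta^{-(\kappa-2)T}$$
for a constant $C_1\ge1$.

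On the other hand,
$$\mathbf w\mathbf x_T=\theta\cdot\omega\nu\beta^T-\lambda,\qquad\lambda=\mathbf w\,(n_T,\dots,n_{T+h-1})^{\mathsf T}\in\mathbb Z[\beta].$$
We have $|\nu|\le\beta^K\le\beta^T$ and $|\nu^{(j)}|\le2$, and the integers $n_T,\dots,n_{T+h-1}$ are $O(\beta^{2T})$. So $\omega\nu\beta^T\ne0$ and $\lambda$ have height at most $C_2\beta^{2T}$ for a constant $C_2\ge2$. By (4),
$$|\mathbf w\mathbf x_T|\ge(C_2\beta^{2T})^{-\mu}.$$

The constants $C_1,C_2$ do not depend on $\kappa$. Fix $\kappa\ge3$ with $\beta^{\kappa-2-2\mu}>C_1C_2^\mu$. Then the two bounds contradict each other for every $T\ge1$, and the claim follows.

*Step 4: Dimension.* Regard the coordinates as linear functionals on $V$. Let $\rho$ be the dimension of the span of the late functionals $\xi_t$.

Project $G$ onto the late coordinates. By Steps 2 and 3, we get $|G|$ points in an affine space of dimension $\rho$, with mutual distances between $\delta$ and 1. Comparing volumes of balls gives
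$$|G|\le(1+2/\delta)^\rho\le B^{4E\rho}.$$
Together with (8) and (10), this implies
$$\rho>2h+r^4.\tag{11}$$

*Step 5: Selection of phases.* We use a greedy, linear-algebraic form of the sunflower argument. For a phase $\varphi$, let $U_\varphi\subseteq V^*$ be spanned by the functionals $\xi_{iK+\varphi}$ with $0\le i<r$. Given a subspace $W\subseteq V^*$, call $\varphi$ *live for $W$* if some late functional $\xi_{iK+\varphi}$ lies outside $W$. Its *gain* is $\dim(W+U_\varphi)-\dim W$. The gain of a live phase is between 1 and $r$.

Let $W_0$ be spanned by the first $2h-1$ coordinates. For $n=1,\dots,r^3$, choose a phase $\varphi$ of largest gain among those live for $W_{n-1}$, and put $W_n=W_{n-1}+U_\varphi$. A live phase exists by (11), because $\dim W_{n-1}\le2h+r^4$. No phase is chosen twice.

As the subspace grows, gains can only decrease and the set of live phases can only shrink. The chosen gains therefore form a nonincreasing sequence in $\{1,\dots,r\}$. Some $r^2$ consecutive steps have the same gain $\gamma$.

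Let $W$ be the subspace just before these steps. Each of the $r^2$ phases is live for $W$, so by maximality its gain over $W$ is at most $\gamma$. Together they raise the dimension by $r^2\gamma$. Consequently, the images of their spaces $U_\varphi$ in $V^*/W$ form a direct sum.

For each of these phases choose $i\in[m,\kappa m)$ with $\xi_{iK+\varphi}\notin W$. There are fewer than $r$ possible values of $i$. Hence some $r$ phases $\varphi_0,\dots,\varphi_{r-1}$ share a value, which we call $D$. Since the sum is direct,
$$\xi_{DK+\varphi_k}\notin W+\sum_{l\ne k}U_{\varphi_l}.$$

So for each $k$ there is a point of $V$ at which $\xi_{DK+\varphi_k}=1/2$, while all functionals in $W_0$ and in the spaces $U_{\varphi_l}$, $l\ne k$, vanish. Round this point to $\Lambda$ by (9), and let $\nu_k$ be the corresponding element of $\mathbb Z[\beta]$. The functionals in $W_0$ give (5), those in $U_{\varphi_l}$ give (6), and $\xi_{DK+\varphi_k}$ gives (7). ∎

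## VI. THE COMPUTATIONAL POWER OF NN1A WITH ALGEBRAIC WEIGHTS

We now store the signals of Lemma 5 in one register. To stay bounded, the register must be corrected in every step. The Pisot property ensures that a finite control can account for these corrections modulo 1.

**Theorem 3:** Let $\beta$ be a Pisot number and let $\theta$ satisfy (4). There is an NN1A with $w_{ss}=\beta$ and all other weights in $\mathbb Q+\mathbb Q\theta$ whose language is P/poly-hard under projections. For every real algebraic $\theta\notin\mathbb Q(\beta)$, this language is P-complete under nonuniform projections.

*Proof:* Take $M$ from Lemma 4 and fix an integer $Z>\beta(M+\beta+1)+M$. We describe a FAR with multiplier $\beta$ in terms of the scaled register $y=Zz$. Its intervals are chosen so that the control knows $\lfloor64y\rfloor$.

The control stores $c\in C$, initially $(0,0,0)$, and a flag, initially 0. Let $b$ be the first bit of $c$. The automaton accepts when $b=1$.

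Every letter carries an integer digit $d\in[-M,M]$, which causes the update
$$y\leftarrow\beta y+\theta bd+e,\qquad e=M-\bigl\lfloor\beta\lfloor y\rfloor+\theta bd\bigr\rfloor.\tag{12}$$
The new value lies in $[M,M+\beta+1)$, so saturation never alters it. The integers $e$ are bounded, and the shifts $(\theta bd+e)/Z$ lie in $\mathbb Q+\mathbb Q\theta$.

After $t$ letters we have $y=\theta X_t+Y_t$, where $X_0=Y_0=0$ and
$$X_{t+1}=\beta X_t+bd,\qquad Y_{t+1}=\beta Y_t+e.$$
The trace of $Y_t\in\mathbb Z[\beta]$ is an integer. Therefore
$$\theta X_t\equiv y+\sum_{j=2}^hY_t^{(j)}\pmod1.$$
As $|\beta_j|<1$, a fixed number of the most recent values of $e$ determines the last sum to within $1/64$. We let the control store these values. It then has an estimate $\tilde x$, from a finite set, with
$$\|\tilde x-\theta X_t\|\le1/32.$$

Besides its digit, a letter may carry a *reference* $\chi\in\{0,\frac1{32},\dots,\frac{31}{32}\}$ and an instruction $g$. The letter is processed in the following order:

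1. If $\chi$ is present, set the flag to 1 when $\|\tilde x-b\chi\|>1/4$, and to 0 otherwise.
2. Perform the update (12).
3. If $g$ is present, replace $c$ by $g(c,\text{flag})$.

This defines a fixed FAR, and Lemma 1 turns it into a network with the stated weights.

Now let $f$ have a circuit with $m$ gates. Apply Lemma 5 with $r=2\kappa m^2$. Lemma 2 gives a queue program for $f$ with delay $D+1$ and length at most $m(\kappa m+1)\le r$. We encode its instruction $g_i$ by a block of $K$ letters, numbered $0,\dots,K-1$:

- The letters carry the digits of $\nu_i$, most significant first. These digits exist by (5) and Lemma 4(b).
- The last letter carries $g_i$.
- If $k=i-D-1\ge0$, letter $\varphi_k$ carries a reference $\chi$ with $\|\chi-\theta\nu_i'\|\le1/32$. Here $\nu_i'$ is the value in base $\beta$ of the first $\varphi_k$ digits of the block.

We prove by induction that the automaton enters block $i$ with $c=c_i$. It suffices to show that the flag equals $b_{i-D-1}$ when $g_i$ is applied.

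For $i\le D$, no reference has been read, and both values are 0. Otherwise let $k=i-D-1$ and $t=iK+\varphi_k$. By the induction hypothesis for the blocks up to $i$,
$$X_t=b_i\nu_i'+\sum_{l<i}b_l\,\nu_l\,\beta^{(i-l-1)K+\varphi_k}.$$
Multiply this by $\theta$ and reduce modulo 1. By (6), each term of the sum with $l\ne k$ is within $\varepsilon$ of 0. By (7), the term with $l=k$ is within $\varepsilon$ of $b_k/2$. Hence
$$\|\tilde x-b_i\chi-b_k/2\|\le\tfrac1{32}+\tfrac1{32}+r\varepsilon=\tfrac3{16}<\tfrac14.$$
The flag is therefore set to $b_k$, which completes the induction.

The word is accepted exactly when $f(x)=1$. Its length is at most $rK=m^{O(1)}$. Its digits and references do not depend on $x$, so it is a projection. The last assertion of the theorem follows from Theorem 1(a). ∎

The feedback weight can itself play the role of $\theta$. Then no other irrational weight is needed.

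**Theorem 4:** Let $a>1$ be a real number such that $a^k$ is a Pisot number for some integer $k\ge1$. Consider the NN1A with $w_{ss}=a$ whose other weights are rational. If $a$ is a Pisot number, they all accept regular languages. Otherwise one of them accepts a language that lies in P and is P/poly-hard under projections.

*Proof:* The first case follows from Theorem 1(b). For the second, put $\beta=a^k$ and note that $a$ is an algebraic integer. If $a\in\mathbb Q(\beta)$, then $\mathbb Q(a)=\mathbb Q(\beta)$. Every other conjugate of $a$ is then a $k$th root of some $\beta_j$, so $a$ is a Pisot number. Hence in the second case $a\notin\mathbb Q(\beta)$ and $k\ge2$.

Use the automaton of Theorem 3 with $\theta=a$, but repeat each input letter $k$ times and let the multiplier be $a$. On the first copy the control processes the reference and computes $e$. On the last copy it applies the instruction. The $k$ successive shifts of $y$ are the integers
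$$0,\ \dots,\ 0,\ bd,\ e.$$
Their combined effect is $y\leftarrow a^ky+a\,bd+e$, which is (12).

At the start of each group of $k$ copies, either $y\in[M,M+\beta+1)$, or $y=0$ and $b=0$. By the choice of $Z$, all intermediate values lie in $[0,Z)$, so saturation does not alter them. The shifts of $z=y/Z$ are rational. Lemma 1 and Theorem 1(a) complete the proof. ∎

**Example 1:** The second case of Theorem 4 applies to $a=\sqrt2$. It also applies to $a=2^{1/k}$ for every $k\ge2$, so the feedback weight can be arbitrarily close to 1. For $\beta=2$, condition (4) says exactly that $\theta$ is irrational and is not a Liouville number. The hardness in Theorem 3 thus holds for almost every real $\theta$, and also for $\theta=\pi$ [17].

**Corollary 2:** There is an NN1A with $w_{ss}=\sqrt2$ and otherwise rational weights whose language has polynomial-size circuits of polylogarithmic depth if and only if every language in P has such circuits.

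*Proof:* The language of Theorem 4 lies in P, which gives one implication. For the other, substitute the projections into circuits for this language. This preserves polynomial size and polylogarithmic depth. ∎

## VII. CONCLUSION

For algebraic weights, the context-sensitive upper bound of [1] can be lowered to polynomial time. It cannot be lowered to any class that is closed under nonuniform projections and fails to contain P. A single weight $\sqrt2$ suffices for this. For rational weights, the bound cannot be lowered to uniform $\mathrm{NC}^1$ unless that class equals LOGSPACE. These results address the domains $w_{ss}\in\mathbb R$ and $|w_{ss}|>1$ proposed in [1].

Three questions remain open. First, for rational weights there is still a gap between LOGSPACE-hardness and membership in P. Our superposition argument does not apply there, because a rational non-integer base has no counterpart of the trace identity in Section VI. Second, we do not know whether the projections of Theorems 3 and 4 can be computed in logarithmic space. Third, our lower bounds say nothing about feedback weights with $|w_{ss}|\le1$.
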